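# Search-and-Learn against the Best Solutions of Small or Narrow Solution Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

For context-model policies, the loss of Levin Tree Search (LTS) is convex once a solution has been fixed for every problem. Orseau, Hutter and Lelis asked whether an online learner can also compete with a context model that chooses its own best solutions. We study the computational price of this guarantee. The competitor has $k$ parameters and logits of bounded range, the number of actions is bounded, solutions have depth at most $D$, and the learner may pay $B$ expansions to see the solution set of a problem.

With three solutions per problem, the best loss is already NP-hard to approximate within $2^{D/2}$. Yet with polynomially many solutions, a policy that adapts along each branch needs only polynomial time per expansion. On every sequence of problems, its expected number of expansions is at most $e^{o(D)}$ times the best cumulative LTS loss, plus $B\,\mathrm{poly}(k,D)$. A second algorithm allows exponentially many solutions, provided they pass through at most $w\ge2$ states at each depth. For any $b\le D$, it achieves the factor $2^{O(b)}w^{O(D/b)}$ with $k^{O(b)}$ time per expansion.

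For statistical query learners with polynomial resources, we show that superpolynomially many solutions force an exponential factor. The exponent $D/b$ is also optimal up to a constant in this model, already for logit range $O(\log b)$.

## 1 Introduction

We study solvers that face a sequence of deterministic search problems and learn from the solutions they find. Levin Tree Search (LTS) [Orseau et al., 2018] suits this task because its search effort is bounded by an explicit function of its policy, the LTS loss. Orseau et al. [2023] showed that this loss is convex for context models, and deduced a regret bound against the best parameters *for the solutions the learner happened to find*.

A problem usually has several solutions, however, and those found first may be the ones that no context model predicts well. Orseau et al. therefore asked whether one can compete with the best parameters for the same *problems*, with the loss also minimized over solutions. If not, they asked which intermediate guarantee is achievable. Their more recent algorithm [Orseau et al., 2026] trains on the shortest of several solutions found, and its convex loss is again defined for fixed solutions.

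In this paper we address the question for learners of limited computation. For bounded logit range and number of actions, we prove two guarantees.

- **Few solutions.** With polynomially many solutions per problem, polynomial computation per expansion gives an overhead of $e^{o(D)}$. The learner thus attains the effective branching factor of the best context model with its best solutions.
- **Narrow solution sets.** If the solutions use a bounded number of states at each depth, polynomial computation per expansion attains that branching factor within any fixed ratio above 1, however many solutions there are.

The sequence of problems is arbitrary, and no context model needs to fit it well. The learner has access to a slow solver, whose cost enters through a term that does not grow with the number of problems. These are multiplicative guarantees, which is weaker than sublinear regret. Our lower bounds show that statistical query learners cannot avoid such factors in general.

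Learning with several correct answers has been studied statistically, with a hypothesis class that describes the correct answers [Joshi et al., 2025; Hanneke et al., 2026]. Rajaraman et al. [2026] reduce the cost of a weak reference solver to a start-up term, for i.i.d. problems and a class that contains a perfect model. Doron-Arad et al. [2026] give cryptographic hardness for autoregressive models when only the final output is observed. We know of no earlier efficient guarantee against a context model's own best solutions.

We borrow several ideas. Our update rule is that of approachability and defensive forecasting [Blackwell, 1956; Vovk et al., 2005; Farina and Perdomo, 2026]. Isolating one good item among $m$ with moments of order $p$, at a price $m^{1/p}$, comes from list-decodable estimation [Charikar et al., 2017; Diakonikolas et al., 2018; Kothari et al., 2018]. Lemma 5 is a pathwise martingale inequality in the spirit of Beiglböck and Siorpaes [2015]. Rohatgi et al. [2025] combine blocks of actions with kernel approximation for imitation learning, building on Shalev-Shwartz et al. [2011]. Our hard instances are planted constraint problems like those of Feldman et al. [2015].

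We first define the problem (Section 2) and give a learning loop common to both algorithms (Section 3). We then treat few solutions (Section 4) and narrow solution sets (Section 5), prove the lower bounds (Section 6), and conclude (Section 7).

## 2 Notation and Problem Definition

A problem is a rooted tree in which each node has at most $A\ge2$ actions. The depth of a node $n$ is $d(n)$, and solution nodes are leaves. A policy $\pi$ gives a distribution $\pi(\cdot\mid n)$ over the actions at $n$, and $\pi(n)$ is the product of the action probabilities from the root to $n$. For every policy and every solution node $n$, LTS finds a solution within
$$1+d(n)/\pi(n)\tag{1}$$
expansions [Orseau et al., 2023, Theorem 1].

**Context models.** Some contexts are active at each node, one from each *mutex set*. There is one parameter per context–action pair, $k\ge2$ in all. Let $x(n,a)\in\{0,1\}^k$ indicate the pairs formed by $a$ and a context active at $n$. The policy with parameters $\beta$ is
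$$\pi_\beta(a\mid n)\propto\exp\langle\beta,x(n,a)\rangle .$$
We call $\langle\beta,x(n,a)\rangle$ a *logit*. For $W\ge1$, let $\mathcal B_W$ be the set of $\beta\in[-W,0]^k$ for which any two logits at the same node differ by at most $W$. With $|\mathcal M|$ mutex sets, $\mathcal B_W$ contains the whole parameter set $[\ln\varepsilon_{\rm low},0]^k$ of Orseau et al. when $W\ge|\mathcal M|\ln(1/\varepsilon_{\rm low})$.

**Protocol.** Problems $t=1,\dots,T$ are fixed in advance and must be solved in order. On request, a *slow solver* spends at most $B$ expansions on problem $t$ and returns a nonempty set $S_t$ of solutions of depths between 1 and $D$, together with their paths. The learner is charged for these expansions. The competitor's loss on problem $t$ is
$$\ell_t(\beta)=\min_{n\in S_t}\frac{d(n)}{\pi_\beta(n)} .$$
If $S_t$ is a singleton, this is the convex loss for a fixed solution. If $S_t$ contains all solutions, it is the benchmark of the open question. Any other choice gives an intermediate setting. We measure computation in operations on real numbers.

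Optimizing this loss directly is hard.

**Theorem 1** (Hardness of optimization). *Approximating $\min_{\beta\in\mathcal B_1}\sum_t\ell_t(\beta)$ within a factor $2^{D/2}$ is NP-hard, even with one mutex set and three listed solutions per problem.*

*Proof.* Take a 3-CNF formula with $T$ clauses, set $D=T$, and build one problem per clause. The root has its own context and one action per literal. Below that action lies a binary tree of depth $D-1$ in which the only active context is the literal's variable. The solution in this subtree repeats the truth value that satisfies the literal.

If the formula is satisfiable, give parameter $0$ to the satisfying values and to the root actions, and $-1$ to the other values. The total loss is at most $3TD(1+1/e)^{D-1}$.

Otherwise, take any $\beta$ and assign each variable its more probable value. Some clause is false, and its problem has loss at least $D2^{D-1}$. Since $2/(1+1/e)>\sqrt2$, the ratio exceeds $2^{D/2}$ for large $D$. ∎

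Our learners therefore use policies that are not themselves context models.

## 3 The Learning Loop

Both learners maintain a vector $\Theta$ that controls a search procedure. Both compute an update $G_t$ from $\Theta$ and $S_t$.

**Algorithm 1.** Search-and-learn with a slow solver.

```
Θ = 0
for t = 1, ..., T:
  run search(Θ) on problem t for at most B expansions
  X_t = number of expansions used     # X_t = B on failure
  with probability X_t / B:
    S_t = slow_solver(t)
    Θ = Θ + G_t
```

A failed search always triggers the slow solver, so every problem gets solved.

**Lemma 2** (From updates to search time). *Suppose that there are $\Theta^*$, $\Gamma$ and $\phi_1,\dots,\phi_T\ge0$ such that, for every $t$ and every $\Theta$:*

*(a) $\langle\Theta,G_t\rangle\le0$ and $\|G_t\|\,\|\Theta^*\|\le\Gamma$;*

*(b) $\langle\Theta^*,G_t\rangle\ge-3$;*

*(c) if $\langle\Theta^*,G_t\rangle\le9$, the search on problem $t$ needs at most $\phi_t$ expansions in expectation.*

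*Then Algorithm 1 makes at most $4\sum_t\phi_t+B\Gamma^2$ expansions in expectation.*

*Proof.* Call round $t$ *bad* if $\langle\Theta^*,G_t\rangle>9$. This is determined before the random choices of that round. Suppose $N$ updates are made, $N'$ of them in bad rounds.

By (a), an update increases $\|\Theta\|^2$ by at most $\|G_t\|^2$. The final $\Theta$ therefore satisfies
$$12N'-3N\le\langle\Theta^*,\Theta\rangle\le\Gamma\sqrt N\le3N+\Gamma^2/12 ,$$
where the first inequality uses (b). Hence $N'\le N/2+\Gamma^2/144$.

Let $X=\sum_tX_t$. By the choice of the update probability, $B\,\mathbb EN=\mathbb EX$ and $B\,\mathbb EN'=\mathbb E\sum_{t\text{ bad}}X_t$. Using (c) for the other rounds,
$$\mathbb EX\le\sum_t\phi_t+\tfrac12\mathbb EX+B\Gamma^2/144 .$$
The slow solver costs at most $B\,\mathbb EN=\mathbb EX$ in expectation. The total is thus at most $2\,\mathbb EX$, and the claim follows. ∎

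Unless stated otherwise, $\Theta$ is a tensor of order $p$ over $\mathbb R^{k+1}$, and a competitor $\beta$ is represented by
$$\bar\beta=(\beta/W,\,1),\qquad\Theta^*=\bar\beta^{\otimes p},\qquad\|\Theta^*\|\le(k+1)^{p/2}.$$
Every polynomial of degree at most $p$ in $\beta$ is a linear function of $\Theta^*$.

## 4 Few Solutions

**Example 3** (Opposite solutions). Suppose each problem is a binary tree whose active contexts depend only on the problem and the depth. One solution follows the actions preferred by a hidden $\beta$, and the other takes the opposite action at every step. By symmetry and convexity, the uniform policy minimizes the loss summed over both solutions. Yet the first action of a solution determines all the others. A policy can exploit this if it has learned correlations between contexts and adapts along the branch, as a compressor adapts while reading a file.

### 4.1 An Adaptive Policy

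Fix an even $p\ge2$. Each node carries a vector $u\in\mathbb R^{k+1}$ that summarizes the prediction errors on its branch, with $u=0$ at the root.

At node $n$, let $(\omega,\mu)\in\mathbb R^k\times\mathbb R$ be the vector that represents the linear map $g\mapsto\langle\Theta,u^{\otimes(p-1)}\otimes g\rangle$. Put $v_a=\langle\omega,x(n,a)\rangle$ and let $a^*$ maximize $v_a$. Set $\theta_{a^*}=0$ and, for $a\ne a^*$,
$$\theta_a=\begin{cases}(v_{a^*}-v_a)/\mu&\text{if }v_{a^*}-v_a<\mu,\\ 1&\text{otherwise.}\end{cases}$$
In the second case we say that $a$ is *clipped*. The policy is
$$\hat\pi(a\mid n)\propto e^{-W\theta_a}.$$

Let $q$ be obtained from $\hat\pi(\cdot\mid n)$ by moving the mass of the clipped actions to $a^*$. Write $\bar x_a=(x(n,a),\theta_a)\in[0,1]^{k+1}$. To the edge with action $a$ we attach
$$g=\tfrac12\Big(\bar x_a-\sum_{a'}q_{a'}\bar x_{a'}\Big),\qquad\sigma=1-q_a ,$$
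and the child receives the vector $u+g$. The search is LTS with policy $\hat\pi$, without state pruning.

**Lemma 4** (One step). *Let $\beta\in\mathcal B_W$. On every edge, with $\xi=\langle\bar\beta,g\rangle$:*

*(i) $\langle\Theta,u^{\otimes(p-1)}\otimes g\rangle\le0$;*

*(ii) $|\xi|\le\sigma\le1$ and $\sigma^2\le-\ln\hat\pi(a\mid n)$;*

*(iii) $\ln\pi_\beta(a\mid n)-\ln\hat\pi(a\mid n)\le2W\xi$.*

*Proof.* (i) The quantity $\langle(\omega,\mu),\bar x_{a'}\rangle=v_{a'}+\mu\theta_{a'}$ equals $v_{a^*}$ for unclipped $a'$, and is at most $v_{a^*}$ for clipped $a'$. The distribution $q$ is supported on unclipped actions.

(ii) Let $\Delta_{a'}=\langle\beta,x(n,a')\rangle+W\theta_{a'}$, so that $2W\xi=\sum_{a'}q_{a'}(\Delta_a-\Delta_{a'})$. Any two of the $\Delta_{a'}$ differ by at most $2W$, which gives $|\xi|\le1-q_a$. If $a$ is unclipped, then $\sigma^2\le1-\hat\pi(a\mid n)\le-\ln\hat\pi(a\mid n)$. If $a$ is clipped, then $-\ln\hat\pi(a\mid n)\ge W\ge1$.

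(iii) By Jensen's inequality,
$$\ln\frac{\pi_\beta(a\mid n)}{\hat\pi(a\mid n)}=\Delta_a-\ln\sum_{a'}\hat\pi(a'\mid n)e^{\Delta_{a'}}\le\Delta_a-\sum_{a'}\hat\pi(a'\mid n)\Delta_{a'} .$$
A clipped $a'$ has $\Delta_{a'}\ge\Delta_{a^*}$, because logits differ by at most $W$. So replacing $\hat\pi$ with $q$ cannot decrease the right-hand side. ∎

### 4.2 Search-and-Learn Guarantee

Along a path, the competitor's advantage is controlled by the sum of the $\xi$'s. We do not know which solution the competitor uses, and the sums for different solutions may cancel, as in Example 3. Even powers of these sums cannot cancel. The next lemma bounds such a power by terms of the form in Lemma 4(i).

**Lemma 5** (Pathwise moment bound). *Let $|\xi_j|\le\sigma_j\le1$ for $j=1,\dots,d$. Put $Y_j=\sum_{i\le j}\xi_i$ and $\rho_j=2\big(p^2+p\sum_{i\le j}\sigma_i^2\big)^{1/2}$. Then*
$$(Y_d/\rho_d)^p\le2+p\sum_{j=1}^d(\rho_{j-1}\rho_d)^{-p/2}\,Y_{j-1}^{p-1}\xi_j .$$

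The proof is in Appendix A. For a solution $n$ of depth $d$, let $u_j,g_j,\sigma_j$ be the quantities along its path, and define $\rho_j$ as in the lemma. If $|S_t|\le m$, the update is
$$G_t=\frac1m\sum_{n\in S_t}F(n),\qquad F(n)=p\sum_{j=1}^d(\rho_{j-1}\rho_d)^{-p/2}\,u_{j-1}^{\otimes(p-1)}\otimes g_j .\tag{2}$$

**Theorem 6** (Few solutions). *Suppose $|S_t|\le m$ for all $t$. Let $p\ge2$ be even and put $K=4W\sqrt p\,(11m)^{1/p}$. For every $\beta\in\mathcal B_W$, the expected number of expansions of Algorithm 1 with update (2) is at most*
$$8\sum_{t=1}^T\ell_t(\beta)\exp\Big(K\sqrt{\ln\ell_t(\beta)}+2K^2\Big)+B\,(kD)^{2p}.$$
*An expansion takes $Ak^{O(p)}$ operations, and an update takes $mDAk^{O(p)}$.*

*Proof.* We check the conditions of Lemma 2.

(a) Lemma 4(i) gives $\langle\Theta,G_t\rangle\le0$. Since $\rho_j\ge2p$ and $\|g_j\|\le\sqrt{k+1}/2$,
$$\|F(n)\|\le p(2p)^{-p}\big(D\sqrt{k+1}/2\big)^p .$$
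So we may take $\Gamma=(kD)^p$.

(b) Along the path to $n$ we have $\langle\bar\beta,u_j\rangle=Y_j$. Put $y(n)=|Y_d|/\rho_d$. By Lemmas 4(ii) and 5, $\langle\Theta^*,F(n)\rangle\ge y(n)^p-2$. Hence
$$\langle\Theta^*,G_t\rangle\ge\frac1m\sum_{n\in S_t}y(n)^p-2\ge-2 .$$

(c) If $\langle\Theta^*,G_t\rangle\le9$, the last display gives $y(n)^p\le11m$ for *every* $n\in S_t$. Take the $n$ that attains $\ell_t(\beta)$, and let $L=-\ln\pi_\beta(n)$ and $\hat L=-\ln\hat\pi(n)$. Summing Lemma 4(iii) and (ii) along its path,
$$\hat L-L\le2Wy(n)\rho_d\le K\sqrt{p+\hat L}.$$
Solving this quadratic inequality gives $\sqrt{p+\hat L}\le\sqrt{p+L}+K\le\sqrt L+2K$. Therefore $\hat L\le L+K\sqrt L+2K^2$. By (1) and $L\le\ln\ell_t(\beta)$, we may take
$$\phi_t=2\ell_t(\beta)\exp\Big(K\sqrt{\ln\ell_t(\beta)}+2K^2\Big).\qquad∎$$

The multiplicative factor does not depend on the number of parameters. For fixed $A$ and $W$, the theorem has three consequences.

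- For constant $m$, the choice $p=2$ gives a cost of $\ell_t(\beta)^{1+o(1)}$ per problem as $\ell_t(\beta)$ grows. This includes the instances of Theorem 1.
- For $m\le D^c$, any fixed even $p\ge4c$ gives the factor $e^{O(D^{3/4})}$, because $\ln\ell_t(\beta)=O(D)$.
- For any $m\ge2$ and $\delta\in(0,1]$, taking $p=\Theta(\ln m)$ gives a cost of $\ell_t(\beta)^{1+\delta}m^{O(1/\delta)}$ per problem.

## 5 Narrow Solution Sets

Transpositions can make solution sets exponentially large. A solution made of $D/2$ pairs of commuting moves has $2^{D/2}$ reorderings, although they visit at most two states at each depth. We now show that the number of states is enough to control the overhead.

Suppose that, within a problem, the *state* of a node determines its actions, its active contexts, the states of its children, and whether it is a solution. The slow solver returns sets $V_0,\dots,V_{D-1}$ of non-solution states. Then $S_t$ consists of all solutions of depth at most $D$ whose proper ancestor at each depth $j$ has its state in $V_j$. The *width* of $S_t$ is $\max_j|V_j|$. We write $\pi_\beta(S_t)=\sum_{n\in S_t}\pi_\beta(n)$, and note that $1/\pi_\beta(S_t)\le\ell_t(\beta)$.

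Fix an integer $1\le b\le D$ and put $h=\lceil D/b\rceil$. A *macro* at state $s$ is a sequence of $b$ actions from $s$, or a shorter sequence that ends at a leaf. The set $\Sigma(s)$ of macros has at most $A^b$ elements, and $\pi_\beta(\cdot\mid s)$ is a distribution on it.

**Lemma 7** (Linearizing macros). *Let $p=\lceil8AWb\ln(8W)\rceil$. For every macro $\alpha\in\Sigma(s)$ there is a tensor $P_\alpha$ of order $p$ and norm $k^{O(p)}$ such that*
$$|\langle\bar\beta^{\otimes p},P_\alpha\rangle-\pi_\beta(\alpha\mid s)|\le A^{-b}\quad\text{for all }\beta\in\mathcal B_W .$$
*It can be computed in $k^{O(p)}$ operations from a table that depends only on $A$, $W$ and $b$.*

The proof is in Appendix B.

**Search.** At state $s$, generate all macros and compute $v_\alpha=\max\{0,\langle\Theta,P_\alpha\rangle\}$ and $Z=\sum_\alpha v_\alpha$. Sample a macro from
$$\hat\pi(\alpha\mid s)=\frac1{2|\Sigma(s)|}+\frac{v_\alpha}{2Z},$$
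or uniformly if $Z=0$. A *rollout* samples up to $h$ successive macros from the root, and costs at most $hA^b$ expansions. The search repeats independent rollouts until one reaches a solution.

**Update.** For $0\le i<h$, a *link of stage $i$* is a pair $(s,E)$, where $s\in V_{ib}$ and $E\subseteq\Sigma(s)$ is a nonempty set of one of two kinds:

- all macros that end in a solution;
- if $i<h-1$, all macros of length $b$ that end in one given state of $V_{(i+1)b}$.

At width $w$, each stage has at most $w(w+1)\le2w^2$ links. The update is
$$G_t=\frac1{2hw^2}\sum_{\text{links}}F(s,E),\qquad F(s,E)=\frac{\sum_{\alpha\in E}P_\alpha}{2\hat\pi(E\mid s)}-\sum_{\alpha\in\Sigma(s):\,v_\alpha>0}P_\alpha .\tag{3}$$
A link merges all the ways of getting from one state to another, so the learner never has to identify the one the competitor takes.

**Theorem 8** (Narrow solution sets). *Suppose every $S_t$ has width at most $w$, and let $p$ be as in Lemma 7. Run Algorithm 1 with update (3) and with $B$ replaced by $B+DwA^b$. For every $\beta\in\mathcal B_W$, the expected number of expansions is at most*
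$$4hA^b(7w)^{2h}\sum_{t=1}^T\frac1{\pi_\beta(S_t)}+(B+Dw)\,k^{O(p)} .$$
*An expansion takes $k^{O(p)}$ operations, and an update takes $Dw^2k^{O(p)}$.*

*Proof.* The extra $DwA^b$ expansions pay for generating the macros during an update. We again check the conditions of Lemma 2. By the definition of $\hat\pi$,
$$2\hat\pi(E\mid s)\ge|E|A^{-b}\qquad\text{and}\qquad2Z\hat\pi(E\mid s)\ge\sum_{\alpha\in E}v_\alpha .\tag{4}$$

(a) The second inequality gives $\langle\Theta,F(s,E)\rangle\le Z-Z=0$. The first gives $\|F(s,E)\|\le2A^b\max_\alpha\|P_\alpha\|$, so $\Gamma=k^{O(p)}$.

(b) By Lemma 7 and (4), the first term of $F(s,E)$ has inner product at least $\pi_\beta(E\mid s)/(2\hat\pi(E\mid s))-1$ with $\Theta^*$. The subtracted sum has inner product at most $1+|\Sigma(s)|A^{-b}\le2$. Hence
$$\langle\Theta^*,G_t\rangle\ge\frac1{4hw^2}\sum_{\text{links}}\frac{\pi_\beta(E\mid s)}{\hat\pi(E\mid s)}-3\ge-3 .$$

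(c) Let $U_i$ be the maximum of 1 and the ratios $\pi_\beta(E\mid s)/\hat\pi(E\mid s)$ over the links of stage $i$. If $\langle\Theta^*,G_t\rangle\le9$, the last display gives $\sum_iU_i\le h+48hw^2\le49hw^2$. By the inequality of arithmetic and geometric means, $\prod_iU_i\le(7w)^{2h}$.

Consider the chains of consecutive links that start at the root and end in a solution. Distinct chains are disjoint events for a rollout, and every node of $S_t$ is reached along one of them. Under either policy, the probability of a chain is the product of the probabilities of its links. A rollout therefore succeeds with probability at least
$$\sum_{\text{chains}}\prod\hat\pi(E\mid s)\ \ge\ (7w)^{-2h}\sum_{\text{chains}}\prod\pi_\beta(E\mid s)\ \ge\ (7w)^{-2h}\pi_\beta(S_t).$$
So we may take $\phi_t=hA^b(7w)^{2h}/\pi_\beta(S_t)$. ∎

Fix $A$ and $W$, and let $w\ge2$ and $\delta\in(0,1]$. If $b=\lceil2\ln(7w)/\delta\rceil$ is at most $D$, this choice gives the factor $Dw^{O(1/\delta)}e^{\delta D}$ with $k^{O(\ln w/\delta)}$ operations per expansion. The computation is polynomial for bounded width and quasi-polynomial for polynomial width.

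Much larger widths are still affordable. Suppose $k=\mathrm{poly}(D)$ and $\ln w=o(D/\ln D)$, and choose $b$ with $\ln w\ll b\ll D/\ln D$. Then the entire expected running time, learning included, is at most $e^{o(D)}\big(\sum_t\ell_t(\beta)+B\big)$.

**Remark 9** (Few mutex sets). The probability $\pi_\beta(\alpha\mid s)$ depends only on the active contexts, available actions and chosen actions along $\alpha$. There are $k^{O(b(|\mathcal M|+A))}$ such descriptions. We may instead let $P_\alpha$ be the indicator vector of its description, and let $\Theta^*$ be the table of probabilities. This representation is exact. Theorem 8 then holds with $b(|\mathcal M|+A)$ in place of $p$, and with no bound on the logits.

## 6 Lower Bounds

We use the statistical query model [Kearns, 1998], with problems drawn from a distribution. A query is any $[-1,1]$-valued function of a problem and its full solution set. It is answered by the function's expectation, up to an adversarial error $\tau$. This covers training any network on approximate population gradients of any loss with bounded gradients.

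After its queries, the learner outputs an arbitrary randomized solver. The solver sees contexts and states, and can test whether a generated node is a solution.

**Theorem 10** (Lower bounds). *Let $1\le r\le D$ and $Q\ge4$ be integers with $\tau=2Q^{-r/4}\le1/8$. Consider a learner that makes at most $2^{\sqrt Q}/4$ queries with error $\tau$. In each case below there is a distribution over binary trees of depth $D$, with one mutex set and $k=2DQ$, on which its solver succeeds with probability at most $1/2$ within the stated budget of expansions.*

*(i) Every problem has at most $m=(eD/r)^r$ solutions. One $\beta\in\mathcal B_1$ has loss at most $D2^{D/2}$ on all problems. The budget is $2^D/(16m)$.*

*(ii) Let $w$ be a power of two with $2\le w\le2^r$. The set of all solutions of every problem has width at most $w$. One $\beta\in\mathcal B_{\ln(18r)}$ has loss at most $Dw^{D/(12r)}$ on all problems. The budget is $w^{\lfloor D/(6r)\rfloor}/16$.*

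*Proof.* **Construction.** Let $C\subseteq\mathbb F_2^D$ be a linear code such that every nonzero word of its dual $C^\perp$ has weight at least $r$. Fix a secret $\zeta\in\{0,1\}^{D\times Q}$. To generate a problem, draw $I\in\{1,\dots,Q\}^D$ uniformly. The active context for the $j$th action is $(j,I_j)$. The solutions are the leaves in the coset $\zeta_I+C$, where $\zeta_I=(\zeta_{j,I_j})_j$. The state of a node consists of its depth and the coset of its zero-padded action sequence.

Give parameter $0$ to action $\zeta_{j,i}$ in context $(j,i)$, and $-W$ to the other action. Using the solution $\zeta_I$, this competitor has loss at most $D(1+e^{-W})^D$.

**One query.** In the *null* distribution, the coset is uniform and independent of $I$. For a query $f$, put $f_I(y)=f(I,y+C)$. Its Fourier coefficients $\hat f_I(J)$ vanish unless $J\in C^\perp$. The true and null expectations of $f$ thus differ by
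$$\Delta(\zeta)=\sum_{J\in C^\perp\setminus\{0\}}\mathbb E_I\Big[\hat f_I(J)\prod_{j\in J}(-1)^{\zeta_{j,I_j}}\Big].$$
Each pair $(J,I_J)$ contributes a distinct monomial of degree $|J|$, with coefficient $Q^{-|J|}\,\mathbb E[\hat f_I(J)\mid I_J]$. For a given $J$, the squares of these coefficients sum to at most $Q^{-|J|}\,\mathbb E_I\hat f_I(J)^2$.

Take $\zeta$ uniform. The hypercontractive inequality states that $\|\Delta\|_\lambda^2\le\sum_R(\lambda-1)^{|R|}\hat\Delta(R)^2$ for $\lambda\ge2$ [O'Donnell, 2014, Chapter 9]. With $\lambda=\sqrt Q+1$ and Parseval's identity,
$$\|\Delta\|_\lambda^2\le\sum_{|J|\ge r}Q^{-|J|/2}\,\mathbb E_I\hat f_I(J)^2\le Q^{-r/2}.$$
By Markov's inequality, $\Pr_\zeta[|\Delta|>\tau]\le2^{-\sqrt Q-1}$.

**The learner.** Answer each query with its null expectation whenever this is allowed. Fix the learner's random choices, and consider the run in which all answers are null. Its queries and its solver do not depend on $\zeta$.

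Add one more query: the probability that this solver succeeds within $2^D/(16|C|)$ expansions. The solver can test at most twice that many leaves. Until the first success, the leaves it tests do not depend on the coset. So the null expectation of this query is at most $1/8$.

By a union bound, with probability at least $3/4$ over $\zeta$, all these queries have $|\Delta|\le\tau$. The learner then outputs this very solver, which succeeds with probability at most $1/8+\tau\le1/4$. The overall success probability is at most $1/2$ on average over $\zeta$, and hence for some $\zeta$.

**The codes.** For $l\ge r$, a maximal binary linear code of length $l$ and distance at least $r$ has covering radius below $r$. It therefore has at least $2^l/(el/r)^r$ words.

For (i), let $C^\perp$ be such a code with $l=D$. Then $|C|\le m$, and the loss bound follows from $1+1/e\le\sqrt2$.

For (ii), take $l=6r$. The code has at least $2^r$ words, so it has a linear subcode with exactly $w$ words. Let $C^\perp$ be the direct sum of $\lfloor D/(6r)\rfloor$ copies of this subcode on consecutive blocks of coordinates. Then $2^D/|C|=w^{\lfloor D/(6r)\rfloor}$. On a solution path, the parity checks of completed blocks have their target values, and those of later blocks are zero. Only the $\log_2w$ checks of the current block can vary, so the width is at most $w$. Finally, $(1+e^{-W})^D\le e^{D/(18r)}\le w^{D/(12r)}$. ∎

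Both of our learners can be run in this model, with the number of queries and $1/\tau$ bounded by $(kD)^{O(p)}$ (Appendix C). For large $Q\ge D^4$, Theorem 10 applies to all learners for which these two quantities are at most $k^{cr}$, where $c>0$ is an absolute constant. The bounds then compare as follows, for large $D$.

| Solution sets | Factor achieved | Factor that is necessary |
|---|---|---|
| At most $m$ solutions, fixed $W$ | $e^{o(D)}$ with resources $k^{O(p)}$, if $p\,m^{2/p}=o(D)$ | $e^{\Omega(D)}$ with resources $k^{cr}$, if $r\,m^{1/r}\ge eD$ and $r\le D/100$ |
| Fixed width $w\ge2$, one mutex set | $w^{O(D/b)}$ with resources $k^{O(b)}$, for fixed $b$ | $w^{\Omega(D/r)}$ with resources $k^{cr}$, for fixed $r\ge\log_2w$ |

In particular, a bound $m(D)$ on the number of solutions lets polynomial statistical query learners attain the optimal branching factor exactly when $m$ is polynomially bounded. These lower bounds are specific to the model. Like parities, the hard instances can be learned by Gaussian elimination.

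## 7 Conclusion

Letting the competitor choose its solutions destroys the convexity of the LTS loss and makes its optimization NP-hard. Efficient search-and-learn is nevertheless possible for bounded logit range, given a slow solver. The number of solutions and their width each define a family of intermediate settings. For the first we located the threshold at which efficient statistical query learners lose the optimal branching factor. For the second we found the exponent of their overhead up to a constant, with one mutex set.

Several questions remain. We do not know whether the dependence on $W$, or the term $K\sqrt{\ln\ell_t}$ in Theorem 6, is optimal. In particular, sublinear regret in polynomial time is still open for a constant number of solutions. At the worst-case value of $W$ for the models used in practice our constants are far too large, and we have run no experiments. It would also be interesting to replace the slow solver by the easy problems of a Bootstrap process.

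## A Pathwise Moment Bound

*Proof of Lemma 5.* By Taylor's theorem,
$$Y_j^p=Y_{j-1}^p+pY_{j-1}^{p-1}\xi_j+R_j,\qquad R_j\le\tfrac12p^2\sigma_j^2(|Y_j|+1)^{p-2}.$$
Let $H=\max\{|Y_j|,\rho_j\}\ge2p$. Then
$$(H+1)^{p-2}\le\sqrt e\,H^{p-2}\le\sqrt e\,(Y_j^p+\rho_j^p)/\rho_j^2 .$$
Put $\eta_j=p^2\sigma_j^2/\rho_j^2\le1/4$. Since $\sqrt e/2\le7/8$, we get $R_j\le\frac78\eta_j(Y_j^p+\rho_j^p)$.

Now let $c_j=\rho_j^{-p/2}$. Since $\rho_j^2-\rho_{j-1}^2=4p\sigma_j^2$,
$$c_j/c_{j-1}=(1-4\eta_j/p)^{p/4}\le e^{-\eta_j}\le1-\tfrac78\eta_j .$$
Hence $c_{j-1}R_j\le(c_{j-1}-c_j)(Y_j^p+\rho_j^p)$. Multiplying the Taylor expansion by $c_{j-1}$ gives
$$c_jY_j^p\le c_{j-1}Y_{j-1}^p+pc_{j-1}Y_{j-1}^{p-1}\xi_j+(c_{j-1}-c_j)\rho_j^p .$$
The last term equals $(\rho_j/\rho_{j-1})^{p/2}\big(\rho_j^{p/2}-\rho_{j-1}^{p/2}\big)$, and $(\rho_j/\rho_{j-1})^{p/2}\le(1+1/p)^{p/4}\le2$. Sum over $j$ and divide by $\rho_d^{p/2}$. ∎

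## B Polynomial Approximation of Macros

*Proof of Lemma 7.* Suppose the macro takes action $a_j$ at node $n_j$. For $a'\ne a_j$, put
$$y_{j,a'}=\langle\beta/W,\;x(n_j,a')-x(n_j,a_j)\rangle\in[-1,1].$$
Then $\pi_\beta(\alpha\mid s)=f(y)$, where
$$f(y)=\prod_j\Big(1+\sum_{a'\ne a_j}e^{Wy_{j,a'}}\Big)^{-1}$$
is a function of at most $Ab$ variables.

We use the following standard bound [Trefethen, 2013, Theorem 8.1]. If a function is analytic and bounded by $M$ inside the ellipse with foci $\pm1$ and semi-axes summing to $\varrho>1$, then its $i$th Chebyshev coefficient has modulus at most $2M\varrho^{-i}$.

Take $\varrho=1+1/W$. Inside this ellipse, $|\operatorname{Im}(Wy_{j,a'})|\le1<\pi/2$, so all the exponentials have positive real part. Thus $f$ is analytic and $|f|\le1$ on the product of the ellipses. Applying the bound in each variable, the coefficient with multi-index $\mathbf i$ has modulus at most $2^{Ab}\varrho^{-|\mathbf i|}$.

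We have $1-\varrho^{-1/2}\ge1/(4W)$ and $\ln\varrho\ge1/(2W)$. So the terms of total degree above $p$ contribute at most
$$\varrho^{-p/2}\Big(\frac2{1-\varrho^{-1/2}}\Big)^{Ab}\le e^{-p/(4W)}(8W)^{Ab}\le(8W)^{-Ab}\le\tfrac12A^{-b}.$$
The coefficients of the remaining terms form the table. The spare factor $1/2$ allows them to be rounded.

Substitute the linear forms $y_{j,a'}$ into the truncated series, and store the coefficients of the resulting polynomial in $\beta/W$ as entries of $P_\alpha$. The absolute values of the coefficients sum to at most $k$ for each linear form, to at most $3^i$ for the $i$th Chebyshev polynomial, and to at most $(8W)^{Ab}$ for the series. Hence $\|P_\alpha\|\le(8W)^{Ab}(3k)^p=k^{O(p)}$, and the substitution takes $k^{O(p)}$ operations. ∎

## C Statistical Query Implementation

Assume the conditions of Lemma 2 for every problem of the distribution. Let $\gamma$ be a known bound on $\|G\|$ with $\gamma\|\Theta^*\|\le\Gamma$, where $\Gamma\ge1$. Starting from $\Theta=0$, repeat the following step $N=\lceil16\Gamma^2\rceil$ times: add to $\Theta$ an estimate of $\mathbb EG$ with Euclidean error at most $\gamma/N$. Each step takes one query per coordinate.

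Throughout, $\|\Theta\|\le2\gamma N$ and $\langle\Theta,\mathbb EG\rangle\le0$. Each step therefore increases $\|\Theta\|^2$ by at most $8\gamma^2$. For a uniformly random iterate and a random problem, it follows that
$$\mathbb E\langle\Theta^*,G\rangle\le\Gamma\sqrt{8/N}+\Gamma/N\le1 .$$
By condition (b) and Markov's inequality, $\langle\Theta^*,G\rangle>9$ with probability at most $1/3$. By condition (c), searching with a random iterate solves a random problem within $10\phi$ expansions with probability at least $\frac23\cdot\frac9{10}>\frac12$, where $\phi$ is that problem's bound. This is the success criterion of Theorem 10.
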